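\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{\bf\Large The spectrum of the $K$-$P$ problem $SU(n)/S(U(n-1)\times U(1))$, triangular numbers and quantum systems driven by noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-level quantum system whose controls couple one level to all the others, with equal strengths, defines a sub-Riemannian $K$-$P$ structure on $SU(n)$ with $K=S(U(n-1)\times U(1))$. For $n=3$ and targets in $K$, Albertini, D'Alessandro and Sheller turned its time optimal control into the minimization of an indefinite quadratic form over integer points. We ask what is obtained by summing over these points instead. For a generic target in $K$, a signed and weighted sum is exactly the subelliptic heat kernel. For every $n\ge2$, we prove that this kernel is an infinite product on all of $K$, and so are its averages over conjugacy classes translated by $K$. It follows that the multiplicity of $m$ as an eigenvalue of the sub-Laplacian is the number of ways to write $m$ as a sum of $2n(n-1)$ triangular numbers. Up to a shift, the operator is thus isospectral to a Euclidean cube with mixed boundary conditions, whose dimension is the Hausdorff dimension of the group. For any diagonal drift we also obtain the joint law of the eigenvalues of the propagator under white noise controls, the set of spectra reachable at a given time with bounded controls, and the cutoff profile for convergence to Haar measure as $n\to\infty$.
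\end{abstract}

\section{Introduction}

The evolution operator $X\in SU(n)$ of a controlled $n$-level quantum system, $n\geq 2$, satisfies
\begin{equation}\label{sys}
\dot X=AX+\sum_{j=1}^{2(n-1)}u_jB_jX,\qquad X(0)=\one .
\end{equation}
We treat the systems of \cite{ADS}, in which the fields $u_j$ connect level $1$ with each of the other levels. The drift $A=i\diag(\omega_1,\dots,\omega_n)$ is traceless. In terms of the matrix units $e_{ab}$, the $B_j$ are
\[
\tfrac1{\sqrt2}(e_{1a}-e_{a1}),\qquad \tfrac i{\sqrt2}(e_{1a}+e_{a1}),\qquad a=2,\dots,n .
\]
They are orthonormal for $\Tr(CD^\dagger)$ and span the part $\mathcal P$ of a Cartan decomposition $\mathfrak{su}(n)=\mathcal K\oplus\mathcal P$. Here $\mathcal K$ is the Lie algebra of the group $K$ of matrices $k=\diag(\det V^{-1},V)$ with $V\in U(n-1)$. We call $V$ the {\it lower block} of $k$. The case $n=3$ is the $\Lambda$-system. Throughout the paper
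\[
N:=n-1,\qquad Q:=\dim\mathcal P+2\dim\mathcal K=2n(n-1).
\]

Conjugation by $K$ acts orthogonally on $\mathcal P$. Hence $U:=e^{-At}X$ solves (\ref{sys}) with $A=0$ and with controls of the same norm. Declaring the vector fields $B_jU$ orthonormal gives a sub-Riemannian structure of Hausdorff dimension $Q$, and we write $d(U)$ for the distance from $\one$ to $U$. Under the bound $\|u\|^2\le2$ used in \cite{ADS}, the minimum time to reach $U$ is $d(U)/\sqrt2$. This is a {\it $K$-$P$ problem} \cite{BCG}, \cite{Jur}. Its geodesics from the identity are the curves
\begin{equation}\label{geo}
U(s)=e^{Ms}e^{(-M+P)s},\qquad 0\le s\le1,\quad M\in\mathcal K,\quad P\in\mathcal P,
\end{equation}
of length $\|P\|$.

An observation of \cite{ADS} is that, apart from degenerate cases, $U(1)\in K$ forces $e^{-M+P}$ to be scalar. Geodesics ending in $K$ are therefore labeled by integers. For $n=3$, Problem 2 of \cite{ADS} asks for the minimum of an indefinite quadratic function of these integers under linear constraints. The question of this paper is: {\it what does one get by summing over all the feasible points, and can the sum be evaluated?}

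The answer involves system (\ref{sys}) with white noise in place of the controls,
\begin{equation}\label{sde}
dX=AX\,dt+\sqrt2\sum_jB_jX\circ dW_j,\qquad X(0)=\one,
\end{equation}
where the $W_j$ are independent standard Brownian motions. For $A=0$ the generator is the sub-Laplacian $L$, the sum of the squares of the vector fields $B_jU$. The density of $X(t)$ with respect to Haar probability measure is then the heat kernel $p_t$. We show that at a generic $k\in K$ the sum, with suitable signs and weights, is $p_t(k)$ up to an elementary factor. We also show that $p_t(k)$ is an infinite product for every $k\in K$. At the identity this product reads
\begin{equation}\label{trace}
\Tr e^{tL}=\Big(\sum_{\nu\ge0}e^{-t\nu(\nu+1)/2}\Big)^{2n(n-1)} .
\end{equation}

For $n=2$, series and integral formulas for $p_t$ are given in \cite{ABGR} and \cite{BB}, and (\ref{trace}) amounts to Legendre's theorem on four triangular numbers. For general $n$ the closest work is that of Bauer, Han and Yang \cite{BHY}. They represent heat kernels of a large class of compact Lie pairs by integrals, and express the spectrum through branching rules. For the present structure they prove that $\Tr e^{tL}$ equals $(\pi/2t)^{n(n-1)}e^{n(n-1)t/4}$ up to an exponentially small error as $t\to0$. They also find the leading term of $d^2$ on $K$ near the identity, with an error estimate improved in \cite{BHY2}. For this family of groups, our formulas replace these asymptotic statements by closed expressions valid for all $t>0$ and on all of $K$.

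On the arithmetic side, our product is, up to Weyl denominators, the denominator of the affine Lie superalgebra $\widehat{\mathfrak{sl}}(n|n-1)$. Denominator identities for affine superalgebras and their link with triangular numbers were discovered by Kac and Wakimoto \cite{KW}. See \cite{Gor} for a proof when the dual Coxeter number is nonzero, and \cite{Ros} for an approach to related identities through Frobenius determinants. We regard Proposition \ref{identity} below as a form of the denominator identity and do not claim it as a new $q$-series identity. We prove it directly because we need its sum side written as a branching sum. What is new, to our knowledge, is that it evaluates a sub-Riemannian heat kernel, together with the consequences of this fact. For the bi-invariant Riemannian heat kernel, links with affine Lie algebras go back to Fegan \cite{Feg} and Frenkel \cite{Fre}.

In section \ref{s2} we reduce the heat kernel to a sum over interlacing integers. In section \ref{s3} we evaluate this sum and find the spectrum of $L$. Section \ref{s4} deals with small times and with the time needed to assign the eigenvalues of $X$. In section \ref{s5} we return to the integer problem of \cite{ADS}, and in section \ref{s6} we find how long (\ref{sde}) takes to produce a random unitary. Section \ref{s7} illustrates the results on the $\Lambda$-system. Two computations with theta functions are left to the Appendix.

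\section{Symmetry reduction for the heat kernel}\label{s2}

Since $\mathcal P+[\mathcal P,\mathcal P]=\mathfrak{su}(n)$, the kernel $p_t$ is smooth by H\"ormander's theorem. For an irreducible unitary representation $\pi$ of $SU(n)$, put $\pi(L):=\sum_j\pi(B_j)^2$. This Hermitian matrix commutes with $\pi(K)$. Equation (\ref{sde}) gives
\[
\mathbb E\,\pi(X(t))=e^{t(\pi(A)+\pi(L))}=\pi(e^{At})\,e^{t\pi(L)},
\]
so $X(t)$ has density $g\mapsto p_t(e^{-At}g)$. Fourier inversion and the reality of $p_t$ give the uniformly convergent series
\begin{equation}\label{fourier}
p_t(g)=p_t(g^{-1})=\sum_\pi\dim\pi\;\Tr\big(\pi(g)e^{t\pi(L)}\big).
\end{equation}
The function we shall compute is
\begin{equation}\label{Zdef}
Z_t(g,k):=\int_{SU(n)}p_t(k^{-1}hgh^{-1})\,dh,\qquad g\in SU(n),\quad k\in K .
\end{equation}
Notice that $Z_t(\one,k)=p_t(k)$ and $Z_t(\one,\one)=\Tr e^{tL}$.

Write $|\lambda|$ for the sum of the entries of a vector $\lambda$. Let $\mathcal I$ be the set of pairs $(\lambda,\mu)\in\ZZ^n\times\ZZ^N$ such that
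\[
\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\mu_N\ge\lambda_n,\qquad|\lambda|=|\mu| .
\]
In the variables $l_i:=\lambda_i-i+1$ and $m_j:=\mu_j-j$, these conditions are $|l|=|m|$ and
\begin{equation}\label{inter}
l_1>m_1\ge l_2>m_2\ge\dots>m_N\ge l_n .
\end{equation}
The characters of $U(n)$ and $U(N)$ with highest weights $\lambda$ and $\mu$ satisfy
\begin{equation}\label{weyl}
s_\lambda(x)=\frac{\det(x_i^{l_j})}{\det(x_i^{1-j})},\qquad
s_\mu(y^{-1})=\frac{\det(y_i^{-m_j})}{\det(y_i^{j})},
\end{equation}
and we put $\dim\lambda:=s_\lambda(1,\dots,1)=\prod_{i<j}\frac{l_i-l_j}{j-i}$. Define
\begin{equation}\label{Edef}
E(\lambda,\mu):=\sum_il_i^2-\sum_jm_j(m_j+1)-\frac{nN}2 .
\end{equation}

For $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^N$ we shall also use the quadratic form
\begin{equation}\label{area}
S(\xi,\zeta):=\frac12\Big(\sum_i\xi_i^2-\sum_j\zeta_j^2-(|\xi|-|\zeta|)^2\Big)
=\sum_{1\le i\le j\le N}(\xi_i-\zeta_i)(\zeta_j-\xi_{j+1}).
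\end{equation}
The two expressions agree because both increase by $(\zeta_N-\xi_{N+1})\sum_{i\le N}(\xi_i-\zeta_i)$ in passing from $N-1$ to $N$. For interlacing sequences, $S$ is the area of the associated diagram in the sense of Kerov \cite{Ker}.

On $\mathcal I$ we have $E=2S(l,m+\frac12)-nN/4$. With $a_i:=\lambda_i-\mu_i\geq0$ and $b_j:=\mu_j-\lambda_{j+1}\geq0$, this gives
\[
E=\sum_{i\le j}(2a_ib_j+a_i+b_j)\ge|a|+|b| .
\]
Since $\lambda_n=-|a|$ and $\lambda_1=|b|$, all entries of $\lambda$ and $\mu$ lie in $[-E,E]$. The series in the next proposition therefore converges absolutely and uniformly for $x_i,y_j$ on the unit circle.

\begin{proposition}\label{reduction}
Let $x_1,\dots,x_n$ be the eigenvalues of $g$, let $y_1,\dots,y_N$ be those of the lower block of $k$, and let $q=e^{-t}$. Then
\[
Z_t(g,k)=\sum_{(\lambda,\mu)\in\mathcal I}s_\lambda(x)\,s_\mu(y^{-1})\,q^{E(\lambda,\mu)} .
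\]
\end{proposition}

\begin{proof}
By (\ref{fourier}) and Schur's lemma,
\[
Z_t(g,k)=\sum_\pi\Tr\pi(g)\;\Tr\big(\pi(k^{-1})e^{t\pi(L)}\big).
\]
Extend $\pi$ to a representation of $U(n)$ with highest weight $\lambda$. By Weyl's branching rule, its restriction to $U(1)\times U(N)$ has one irreducible summand for each $\mu$ interlacing $\lambda$. On this summand $e_{11}$ acts as $|\lambda|-|\mu|$. Changing the extension adds the same integer to all entries of $\lambda$ and $\mu$, and adds this integer to $|\lambda|-|\mu|$. So the pairs consisting of a representation $\pi$ and one of its summands correspond bijectively to $\mathcal I$.

On the summand labeled by $(\lambda,\mu)\in\mathcal I$, the trace of $k^{-1}$ is $s_\mu(y^{-1})$. In the enveloping algebra,
\[
-\sum_jB_j^2=\sum_{a\ge2}(e_{1a}e_{a1}+e_{a1}e_{1a})
=\sum_{a,b\ge1}e_{ab}e_{ba}-\sum_{a,b\ge2}e_{ab}e_{ba}-e_{11}^2 .
\]
The first two terms on the right are the Casimir elements of $U(n)$ and $U(N)$. Hence $-\pi(L)$ acts on the summand as
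\[
\sum_i\lambda_i(\lambda_i+n+1-2i)-\sum_j\mu_j(\mu_j+n-2j),
\]
which equals (\ref{Edef}) when $|\lambda|=|\mu|$.
\end{proof}

\section{The product formula and the spectrum}\label{s3}

For $0<q<1$ put $(z)_\infty:=\prod_{\nu\ge0}(1-zq^{2\nu})$, and define
\begin{equation}\label{Pi}
\Pi(x,y;q):=\frac{(q^2)_\infty^{2N}\ \prod_{i\ne j}(q^2x_i/x_j)_\infty\ \prod_{i\ne j}(q^2y_i/y_j)_\infty}
{\prod_{i=1}^n\prod_{j=1}^N(qx_i/y_j)_\infty\,(qy_j/x_i)_\infty}.
\end{equation}

\begin{proposition}\label{identity}
For $0<q<1$ and all $x_i,y_j$ on the unit circle,
\begin{equation}\label{id}
\sum_{(\lambda,\mu)\in\mathcal I}s_\lambda(x)\,s_\mu(y^{-1})\,q^{E(\lambda,\mu)}=\Pi(x,y;q).
\end{equation}
\end{proposition}

\begin{proof}
For integers $l,m$ let $\epsilon(l,m):=1_{l>m}-1_{m<0}$. This is $1$ if $l>m\ge0$, it is $-1$ if $l\le m<0$, and it is $0$ otherwise. For scalars $x,y$ on the unit circle define
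\begin{equation}\label{Fdef}
\vartheta(x):=\sum_{l\in\ZZ}q^{l^2}x^l,\qquad
F(x,y):=\sum_{l,m\in\ZZ}\epsilon(l,m)\,q^{l^2-m(m+1)}x^ly^{-m}.
\end{equation}
In each nonzero term of $F$ we have $|m|\le|l|\le l^2-m(m+1)$, with bars denoting absolute values here. So the series converges absolutely.

Returning to vectors $x,y$, consider the $n\times n$ determinant
\[
D(x,y):=\det\big[\,F(x_i,y_1),\ \dots,\ F(x_i,y_N),\ \vartheta(x_i)\,\big]_{i=1,\dots,n}.
\]
Expanding the entries gives
\[
D=\sum_{l\in\ZZ^n,\ m\in\ZZ^N}\det\big[\epsilon(l_i,m_j)\,\big|\,1\big]\;
q^{\sum l_i^2-\sum m_j(m_j+1)}\prod_ix_i^{l_i}\prod_jy_j^{-m_j},
\]
where the last column of the inner determinant consists of ones. That determinant is antisymmetric in $l$ and in $m$, so it suffices to compute it for strictly decreasing $l$ and $m$. Adding multiples of the last column replaces $\epsilon(l_i,m_j)$ by $1_{l_i>m_j}$. Column $j$ then consists of $c_j$ ones followed by zeros, with $0\le c_1\le\dots\le c_N\le n$. The determinant is $1$ if $c_j=j$ for all $j$, which is condition (\ref{inter}), and is $0$ otherwise. Thus
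\[
D=\sum_{(l,m)\text{ satisfying (\ref{inter})}}\det(x_i^{l_j})\det(y_i^{-m_j})\,q^{\sum l_i^2-\sum m_j(m_j+1)} .
\]

Each pair in this sum is obtained in exactly one way by adding an integer $\kappa$ to all entries of a pair with $|l|=|m|$. This operation multiplies the term by $q^{\kappa^2-N\kappa}w^\kappa$, where $w:=x_1\cdots x_n/(y_1\cdots y_N)$. By (\ref{weyl}) and (\ref{Edef}), $D$ is therefore the left side of (\ref{id}) multiplied by
\[
C(x,y):=q^{nN/2}\,\vartheta(q^{-N}w)\det(x_i^{1-j})\det(y_i^j).
\]
In Appendix \ref{AppA} we show, by comparing poles, that $D=C\,\Pi$. Since $C\neq0$ on a dense subset of the torus and both sides of (\ref{id}) are continuous, (\ref{id}) follows.
\end{proof}

Propositions \ref{reduction} and \ref{identity} together give the main formula.

\begin{theorem}\label{main}
Let $n\ge2$, $t>0$ and $q=e^{-t}$. If $g\in SU(n)$ has eigenvalues $x_i$ and the lower block of $k\in K$ has eigenvalues $y_j$, then
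\[
Z_t(g,k)=\Pi(x,y;q).
\]
In particular, for every $k\in K$,
\[
p_t(k)=\frac{(q^2)_\infty^{N(N+3)}\ \prod_{i\ne j}(q^2y_i/y_j)_\infty}{\prod_{j}(qy_j)_\infty^n\,(q/y_j)_\infty^n}.
\]
\end{theorem}

The average of the density of $X(t)$ over the conjugacy class of $g$ is $Z_t(g,e^{At})$. Weyl's integration formula therefore gives the following.

\begin{corollary}
The eigenvalues of the solution $X(t)$ of (\ref{sde}), listed in random order, have density
\[
\frac1{n!}\prod_{i<j}|x_i-x_j|^2\ \Pi\big(x,(e^{i\omega_2t},\dots,e^{i\omega_nt});e^{-t}\big)
\]
with respect to Haar probability measure on the diagonal torus of $SU(n)$.
\end{corollary}

\begin{theorem}\label{spectrum}
For every $n\ge2$, the eigenvalues of $-L$ on $L^2(SU(n))$ are the integers $m\ge0$. The multiplicity of $m$ is the number of solutions of
\[
m=\sum_{j=1}^{Q}\frac{\nu_j(\nu_j+1)}2,\qquad(\nu_1,\dots,\nu_Q)\in\ZZ_{\ge0}^Q,\qquad Q=2n(n-1).
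\]
Equivalently, $-L+Q/8$ is isospectral to the nonnegative Euclidean Laplacian on $[0,\pi\sqrt2\,]^Q$, with Dirichlet conditions on the faces through the origin and Neumann conditions on the others. Moreover, for all $t>0$,
\begin{equation}\label{dualtrace}
\Tr e^{tL}=\Big(\frac\pi{2t}\Big)^{Q/2}e^{Qt/8}\Big(\sum_{\nu\in\ZZ}(-1)^\nu e^{-2\pi^2\nu^2/t}\Big)^Q .
\end{equation}
\end{theorem}

\begin{proof}
Set all $x_i$ and $y_j$ equal to $1$. The numerator of (\ref{Pi}) has $2N+nN+N(N-1)=Q$ factors $(q^2)_\infty$, and the denominator has $Q$ factors $(q)_\infty$. Gauss's identity
\[
(q^2)_\infty/(q)_\infty=\sum_{\nu\ge0}q^{\nu(\nu+1)/2}
\]
gives (\ref{trace}), and hence the multiplicities. Every $m\ge0$ occurs, since it is a sum of three triangular numbers. The eigenvalues of the interval $[0,\pi\sqrt2\,]$ with mixed conditions are $\frac12(\nu+\frac12)^2=\frac{\nu(\nu+1)}2+\frac18$ for $\nu\ge0$, which gives the statement about the cube. Finally, Poisson summation applied to $\frac12\sum_{\nu\in\ZZ}e^{-t(\nu+1/2)^2/2}$ gives (\ref{dualtrace}).
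\end{proof}

Keeping only the term $\nu=0$ in (\ref{dualtrace}) recovers the expansion of \cite{BHY}, with the same two constants.

\section{Small times and optimal assignment of eigenvalues}\label{s4}

Put $r:=e^{-2\pi^2/t}$. For $0\le s\le1$ let $\beta(s):=s(1-s)$ and
\begin{align*}
\phi_+(s)&:=\prod_{\nu\ge0}(1+r^{\nu+s})(1+r^{\nu+1-s}),\\
\phi_-(s)&:=\frac1{2\sin\pi s}\prod_{\nu\ge0}(1-r^{\nu+s})(1-r^{\nu+1-s}).
\end{align*}
At the endpoints $\phi_-$ is defined by continuity, so that $\phi_-(0)=\frac\pi t\prod_{\nu\ge1}(1-r^\nu)^2$. We extend $\beta$ and $\phi_\pm$ to even functions of period $1$. For $z=e^{2\pi is}$, Jacobi's imaginary transformation (Appendix \ref{AppB}) reads
\begin{equation}\label{jacobi}
\begin{aligned}
(qz)_\infty(q/z)_\infty&=q^{1/12}\,r^{1/12-\beta(s)/2}\,\phi_+(s),\\
(q^2z)_\infty(q^2/z)_\infty&=q^{-1/6}\,r^{1/12-\beta(s)/2}\,\phi_-(s).
\end{aligned}
\end{equation}

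Write $x_j=e^{2\pi i\xi_j}$ and $y_j=e^{2\pi i\eta_j}$. The numerator and the denominator of (\ref{Pi}) each contain $nN$ pairs of the form (\ref{jacobi}), so the powers $r^{1/12}$ cancel. Theorem \ref{main} becomes
\begin{equation}\label{dual}
Z_t(g,k)=e^{nNt/4}\;r^{\mathcal E(\xi,\eta)}\;
\frac{\phi_-(0)^N\prod_{i<j}\phi_-(\xi_i-\xi_j)\prod_{i<j}\phi_-(\eta_i-\eta_j)}{\prod_{i,j}\phi_+(\xi_i-\eta_j)},
\end{equation}
where
\begin{equation}\label{energy}
\mathcal E(\xi,\eta):=\frac12\Big(\sum_{i,j}\beta(\xi_i-\eta_j)-\sum_{i<j}\beta(\xi_i-\xi_j)-\sum_{i<j}\beta(\eta_i-\eta_j)\Big).
\end{equation}
This exponent solves a deterministic control problem.

\begin{theorem}\label{assign}
Let $\xi\in\mathbb R^n$ have integer sum.
\begin{enumerate}
\item If the lower block of $k\in K$ has eigenvalues $e^{2\pi i\eta_j}$, then
\[
\min\big\{d(U)^2:\ kU\text{ has eigenvalues }e^{2\pi i\xi_1},\dots,e^{2\pi i\xi_n}\big\}=8\pi^2\mathcal E(\xi,\eta).
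\]
\item For system (\ref{sys}) with $\|u\|^2\le2$, some control gives $X(t)$ these eigenvalues if and only if
\[
4\pi^2\,\mathcal E\Big(\xi,\ \frac t{2\pi}(\omega_2,\dots,\omega_n)\Big)\le t^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use L\'eandre's theorem \cite{Lea} (see also \cite{NS}). For a sum of squares of bracket generating vector fields on a compact connected manifold, it states that $-4t\log p_t$ converges uniformly to the squared sub-Riemannian distance as $t\to0$. The function $d$ is continuous and Haar measure is positive on open sets. Hence (\ref{Zdef}) gives
\[
\lim_{t\to0}-4t\log Z_t(g,k)=\min_hd(k^{-1}hgh^{-1})^2 .
\]
For fixed $s$ we have $t\log\phi_\pm(s)\to0$. By (\ref{dual}), the same limit is $8\pi^2\mathcal E(\xi,\eta)$. This proves the first statement. The second follows from it, because the set reachable by (\ref{sys}) at time $t$ is $\{e^{At}U:\ d(U)\le\sqrt2\,t\}$.
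\end{proof}

The case $\xi=0$ is that of a fixed target in $K$. This is the isoholonomic problem of Montgomery \cite{Mon} with one auxiliary level. (When there are at least as many auxiliary levels as computational ones, see \cite{Son}.) Order the phases so that $1>\eta_1\ge\dots\ge\eta_N\ge0$. Since $\beta$ is even and $\beta(u)+\beta(v)-\beta(u-v)=2(1-u)v$ for $0\le v\le u\le1$, we get
\begin{equation}\label{dist}
d(k)^2=8\pi^2T^2,\qquad T^2:=\mathcal E(0,\eta)=\sum_{1\le i\le j\le N}(1-\eta_i)\eta_j .
\end{equation}
The minimum time for the driftless system is then $2\pi T$. Formula (\ref{dual}) specializes to
\begin{equation}\label{dualK}
p_t(k)=e^{nNt/4}\,e^{-d(k)^2/4t}\;\phi_-(0)^{N(N+3)/2}\;\frac{\prod_{i<j}\phi_-(\eta_i-\eta_j)}{\prod_j\phi_+(\eta_j)^n}.
\end{equation}

\begin{corollary}\label{sharp}
Uniformly for $k\in K$ and $0<t\le1$, with constants depending only on $n$,
\[
p_t(k)\asymp t^{-N(N+3)/2}\,e^{-d(k)^2/4t}\prod_{i<j}\frac1{t+|y_i-y_j|}.
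\]
For a fixed $k\in K$, let $n_1$ be the number of $j$ with $y_j=1$, and let $n_2$ be the number of pairs $i<j$ with $y_i=y_j$. There is $c>0$ such that, as $t\to0$,
\[
p_t(k)=\frac{(\pi/t)^{N(N+3)/2+n_2}\ e^{nNt/4}}{2^{nn_1}\prod_{i<j,\ y_i\ne y_j}|y_i-y_j|}\;e^{-d(k)^2/4t}\,\big(1+O(e^{-c/t})\big).
\]
\end{corollary}

\begin{proof}
For $t\le1$ and $0<s\le\frac12$ we have $\phi_+(s)\asymp1$ and
\[
\phi_-(s)\asymp\frac{1-e^{-2\pi^2s/t}}s\asymp\frac1{t+s}.
\]
These bounds extend to $s=0$ by continuity. For fixed $s$, up to factors $1+O(e^{-c/t})$, the pair $(\phi_+(s),\phi_-(s))$ equals $(1,1/(2\sin\pi s))$ if $0<s<1$, and $(2,\pi/t)$ if $s=0$. Substitute in (\ref{dualK}).
\end{proof}

\section{The heat kernel as a sum over the integer problem}\label{s5}

In this section $k\in K$ is diagonal, with lower block $\diag(e^{2\pi i\eta_j})$, and we assume
\begin{equation}\label{generic}
1>\eta_1>\dots>\eta_N>0 .
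\end{equation}
By a {\it family} of geodesics we mean an orbit under conjugation by the diagonal matrices of $SU(n)$. The first step in the following proof is a version of \cite[Proposition 2.3]{ADS}.

\begin{lemma}\label{families}
Under (\ref{generic}), the families of geodesics (\ref{geo}) with $U(1)=k$ correspond bijectively to the triples $(\lambda,\mu,\sigma)$, where $(\lambda,\mu)\in\mathcal I$ and $\sigma$ is a permutation of $\{1,\dots,N\}$. Their lengths are given by
\[
\ell(\lambda,\mu,\sigma)^2=8\pi^2S(l,\zeta),\qquad\zeta_j:=m_j+\eta_{\sigma(j)} .
\]
\end{lemma}

\begin{proof}
Let $U(1)=k$, and let $e_1$ be the first basis vector. Suppose that $-M+P$ has an eigenvector $v\perp e_1$. Since $Mv\perp e_1$ and $Pv\in\mathbb Ce_1$, we get $Pv=0$, and then $kv=v$. This contradicts (\ref{generic}). So $e_1$ is cyclic for $-M+P$. The matrix $e^{-M+P}=e^{-M}k$ commutes with $-M+P$ and has $e_1$ as an eigenvector, hence it is scalar.

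Adding an imaginary scalar to $M$ does not change the curve. Dropping the trace condition on $M$, we may thus assume $e^{-M+P}=\one$ and $e^M=k$. We are still free to add an element of $2\pi i\ZZ$.

The Hermitian matrix $H:=(M-P)/2\pi i$ has integer eigenvalues $l_1>\dots>l_n$. Its lower block commutes with that of $k$, so it is diagonal, with entries congruent to the $\eta_j$ modulo $1$. In decreasing order these entries are $\zeta_j=m_j+\eta_{\sigma(j)}$, with $m_j\in\ZZ$. Cauchy's interlacing inequalities $l_j\ge\zeta_j\ge l_{j+1}$ are equivalent to (\ref{inter}). We use the remaining freedom to impose $|l|=|m|$.

Conversely, a triple gives strictly interlacing sequences $l$ and $\zeta$. Therefore
\[
\frac{\prod_i(z-l_i)}{\prod_j(z-\zeta_j)}=z-h-\sum_j\frac{c_j}{z-\zeta_j},\qquad h=|l|-|\zeta|,\quad c_j>0 .
\]
A Hermitian matrix with the prescribed diagonal lower block has spectrum $l$ exactly when its corner entry is $h$ and the other entries of its first column have the corresponding squared moduli $c_j$. These matrices form one orbit under diagonal conjugation, and each of them gives a geodesic ending at $k$.

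As all $c_j$ are nonzero, the control $\dot UU^{-1}=e^{Ms}Pe^{-Ms}$ determines $P$, and determines $M$ up to a scalar. So distinct triples give distinct families. Finally,
\[
\|P\|^2=4\pi^2\Big(\Tr H^2-\sum_j\zeta_j^2-h^2\Big)=8\pi^2S(l,\zeta).\qedhere
\]
\end{proof}

For $n=3$, translate $l$ and $\zeta$ so that $l$ has sum zero. Then $S$ is the objective $T^2$ of Problem 2 in \cite{ADS}, and interlacing is the constraint of their region {\bf C}. The only difference is that we fix the endpoint $k$, while Problem 2 fixes the spectrum of the lower block of $e^M$ for traceless $M$. Thus one set $\mathcal I$ and one form $S$ govern both the eigenvalues of $L$ and the lengths of the geodesics. This lets us apply Proposition \ref{identity} a second time.

\begin{theorem}\label{paths}
Under (\ref{generic}), for every $t>0$,
\[
p_t(k)=\frac{(\pi/t)^{N(N+3)/2}\;e^{nNt/4}}{\prod_{i<j}2\sin\pi(\eta_i-\eta_j)}
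\sum_{(\lambda,\mu,\sigma)}\sgn(\sigma)\,(-1)^{|\mu|}\dim\lambda\;\,e^{-\ell(\lambda,\mu,\sigma)^2/4t}.
\]
The sum runs over all families of geodesics from $\one$ to $k$ and converges absolutely.
\end{theorem}

\begin{proof}
Taking $x=(1,\dots,1)$ in (\ref{id}), we obtain on the unit torus
\begin{equation}\label{laurent}
\sum_{(\lambda,\mu,\sigma)}\sgn(\sigma)\dim\lambda\;q^{E(\lambda,\mu)}\prod_jy_{\sigma(j)}^{-m_j}=\det(y_i^j)\;\Pi(1,y;q).
\end{equation}
The right side is holomorphic for $q<|y_j|<1/q$, so its Laurent series converges absolutely there. A monomial on the left determines $\mu$ and $\sigma$, so all terms contributing to it have the same sign. Hence (\ref{laurent}) holds in the whole of this domain, with absolute convergence.

We apply (\ref{laurent}) with $\sqrt r$ in place of $q$ and with $\tilde y_j:=-r^{\eta_j-1/2}$ in place of $y_j$. This is allowed because $0<\eta_j<1$. By (\ref{Edef}) and (\ref{area}),
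\[
2S(l,\zeta)=E(\lambda,\mu)+\sum_jm_j(1-2\eta_{\sigma(j)})+c,
\]
where $c$ does not depend on the triple. The triple $(0,0,\mathrm{id})$ has $m_j=-j$, $E=0$ and $S=T^2$, with $T$ as in (\ref{dist}). Using it to eliminate $c$, we find
\[
(-1)^{|\mu|}e^{-\ell^2/4t}=(-1)^{|\mu|}r^{S(l,\zeta)}
=r^{T^2}\,r^{E/2}\,\prod_j\tilde y_{\sigma(j)}^{-m_j}\Big/\prod_j\tilde y_j^{\,j}.
\]
Since $\det(\tilde y_i^{\,j})=\prod_j\tilde y_j^{\,j}\prod_{i<j}(1-\tilde y_i/\tilde y_j)$, the sum in the theorem equals
\begin{multline*}
r^{T^2}\prod_{i<j}(1-r^{\eta_i-\eta_j})\ \Pi(1,\tilde y;\sqrt r)\\
=r^{T^2}\prod_{\nu\ge1}(1-r^\nu)^{N(N+3)}\ 
\frac{\prod_{i<j}2\sin\pi(\eta_i-\eta_j)\,\phi_-(\eta_i-\eta_j)}{\prod_j\phi_+(\eta_j)^n}.
\end{multline*}
Comparison with (\ref{dualK}) completes the proof.
\end{proof}

Theorem \ref{paths} is a sub-Riemannian counterpart of the exact sum over geodesics for bi-invariant metrics \cite{Dow}. The last display answers the question of the introduction. The signed generating function of the integer problem factors, and its leading power $r^{T^2}$ is the optimum.

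\section{The time needed to produce a random unitary}\label{s6}

\begin{theorem}\label{cutoff}
For each $n$, let $f_t$ be the density of the solution of (\ref{sde}), with an arbitrary diagonal drift. Fix $c\in\mathbb R$. As $n\to\infty$,
\begin{align*}
\frac12\int|f_t-1|\,dg&\ \longrightarrow\ \operatorname{erf}(e^{-c}/2)&&\text{for }t=\log n+c,\\
\sup|f_t-1|&\ \longrightarrow\ \exp(2e^{-c})-1&&\text{for }t=2\log n+c .
\end{align*}
\end{theorem}

\begin{proof}
Since $f_t$ is a translate of $p_t$, we may take $f_t=p_t$. By (\ref{fourier}), $\sup|p_t-1|=p_t(\one)-1$. The second limit is therefore immediate from (\ref{trace}).

For the first limit, put $s=e^{-c}$, so that $q=s/n$. By (\ref{trace}),
\begin{equation}\label{L2}
\|p_t\|_2^2=p_{2t}(\one)=(1+q^2+q^6+\cdots)^{2n(n-1)}\longrightarrow e^{2s^2}.
\end{equation}
The orthogonal projection of $p_t$ onto class functions is $\bar p_t(g):=Z_t(g,\one)$. Let $\tau_j:=\Tr g^j$. Taking logarithms in Theorem \ref{main} and using $|\tau_j|\le n$, we get
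\begin{align*}
\log\bar p_t&=\sum_{j\ge1}\frac{2Nq^j\operatorname{Re}\tau_j-q^{2j}(|\tau_j|^2+N^2-1)}{j(1-q^{2j})}\\
&=2s\operatorname{Re}\tau_1-s^2+O\Big(\frac{1+|\tau_1|+|\tau_2|}n\Big).
\end{align*}

Under Haar measure on $U(n)$, the joint moments of $\tau_1,\tau_2$ converge to those of independent centered circular complex Gaussians with variances $1$ and $2$ \cite{DS}. The same holds on $SU(n)$. Indeed, a polynomial of bidegree $(a,b)$ in $(g,\bar g)$ has equal integrals over the two groups if $a=b$, and both integrals vanish if $0<|a-b|<n$.

Hence, under Haar measure, $\bar p_t$ converges in law to $Y:=\exp(\sqrt2\,sG-s^2)$, where $G$ is a standard real Gaussian. By Fatou's lemma,
\[
\liminf\|\bar p_t\|_2^2\ge\mathbb EY^2=e^{2s^2}.
\]
Together with (\ref{L2}), this gives $\|p_t-\bar p_t\|_2^2=\|p_t\|_2^2-\|\bar p_t\|_2^2\to0$. The functions $\bar p_t$ are bounded in $L^2$, hence uniformly integrable, so $\frac12\|p_t-1\|_1\to\frac12\mathbb E|Y-1|$. This is the total variation distance between the laws of $G+\sqrt2\,s$ and $G$, namely $\operatorname{erf}(s/2)$.
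\end{proof}

M\'eliot \cite{Mel} proved a cutoff for the bi-invariant diffusion on $SU(n)$. If the total noise power of (\ref{sde}) is spread evenly over all $n^2-1$ directions, his cutoff time becomes $\frac12\log n$. Concentrating that power on only $2(n-1)$ fields therefore costs asymptotically a factor of two.

\section{Conclusions}\label{s7}

We illustrate the formulas on the system that motivated \cite{ADS}.

\begin{example}
For the $\Lambda$-system, $n=3$ and $Q=12$. The eigenvalues $0,1,2,3,\dots$ of $-L$ have multiplicities $1,12,66,232,\dots$. By the formula for twelve triangular numbers in \cite{ORW}, the multiplicity of $m$ is
\[
\frac{\sigma_5(2m+3)-a(2m+3)}{256},\qquad\sum_ja(j)z^j:=z\prod_{\nu\ge1}(1-z^{2\nu})^{12},
\]
where $\sigma_5$ is the sum of the fifth powers of the divisors. So a cusp form of weight $6$ appears in the spectrum of a three level system.

The Hadamard-like gate $k$ of \cite[Section 6]{ADS} has $\eta=(\frac78,\frac18)$. Formula (\ref{dist}) gives $T=\sqrt{15}/8$, the value found there. By Corollary \ref{sharp}, the density with which noise produces this gate in the driftless system is, as $t\to0$,
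\[
p_t(k)=\frac1{\sqrt2}\Big(\frac\pi t\Big)^5e^{3t/2}\,e^{-15\pi^2/(32t)}\big(1+O(e^{-c/t})\big).
\]

More generally, let $k=\diag(1,e^{2\pi i\alpha},e^{-2\pi i\alpha})$ with $0<\alpha<\frac13$. Then $T^2=2\alpha-\alpha^2$, which is the first of the two values in \cite[Theorem 2]{ADS}. The gates $e^{\pm2\pi i/3}k$ have $T^2=\frac23-\alpha-\alpha^2$. For $\alpha>\frac29$ this is smaller than both values in that theorem. Problem 2 of \cite{ADS} does not include these geodesics, because it prescribes the eigenvalues of $e^M$ exactly rather than up to a cube root of unity. They have to be included when gates are identified up to a global phase.
\end{example}

Our pointwise formulas for $p_t$ hold on $K$. Away from $K$ we have evaluated only the averages (\ref{Zdef}). The proofs use equal coupling strengths, which make $L$ a difference of Casimir elements. They also use the fact that one block of $K$ has size one, which makes the branching rule a single determinant. We make no claim for other $K$-$P$ decompositions. Theorem \ref{spectrum} was proved by comparing generating functions, and it would be interesting to have a geometric construction of a unitary map from the group to the cube that intertwines the two operators.

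\appendix
\section*{APPENDIX}

\section{End of the proof of Proposition \ref{identity}}\label{AppA}

We prove that $D=R$, where $R:=C\,\Pi$. Let $\theta(z):=(z)_\infty(q^2/z)_\infty$. This function has simple zeros at the points of $q^{2\ZZ}$, and
\[
\theta(z)=-z\,\theta(1/z),\qquad\theta(z/q^2)=-(z/q^2)\,\theta(z).
\]
Evaluating the two Vandermonde determinants in $C$ gives
\begin{equation}\label{R}
R=q^{nN/2}\,\vartheta(q^{-N}w)\,(q^2)_\infty^{2N}\,y_1\cdots y_N\,
\frac{\prod_{i<j}x_j^{-1}\theta(x_j/x_i)\ \prod_{i<j}y_j\,\theta(y_i/y_j)}{\prod_{i,j}\theta(qy_j/x_i)} .
\end{equation}
Both $D$ and $R$ are antisymmetric in the $x_i$ and in the $y_j$. We use induction on $N$. For $N=0$, both equal $\vartheta(x_1)$. For $N\ge1$, fix $x_2,\dots,x_n$ and distinct $y_1,\dots,y_N$ on the unit circle, and regard $D$ and $R$ as functions of $x_1$.

\medskip\noindent{\bf i) The functional equation.}
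Put $l=m+\nu$ in (\ref{Fdef}) and sum the geometric series in $m$. This gives the Appell--Lerch sum
\[
F(x,y)=\sum_{\nu\in\ZZ}\frac{q^{\nu^2}x^\nu}{1-q^{2\nu-1}x/y}.
\]
So $F$ extends meromorphically to $x\in\mathbb C\setminus\{0\}$, with simple poles on $qy\,q^{2\ZZ}$. Moreover $(1-x/(qy))F(x,y)\to1$ as $x\to qy$. Shifting the summation index shows that $F(\cdot,y)$ and $\vartheta$ satisfy
\begin{equation}\label{fe}
f(q^2x)=(qx)^{-1}f(x).
\end{equation}
Hence $D$ satisfies (\ref{fe}) in $x_1$. So does $R$, because replacing $x_1$ by $q^2x_1$ multiplies (\ref{R}) by
\[
\frac1{q^{1-N}w}\ \prod_{i\ge2}\Big(-\frac{x_i}{q^2x_1}\Big)\ \prod_{j}\Big(-\frac{y_j}{qx_1}\Big)^{-1}=\frac1{qx_1}.
\]
The only possible poles of $D$ and $R$ in $\mathbb C\setminus\{0\}$ are simple and lie on the disjoint sets $qy_j\,q^{2\ZZ}$.

\medskip\noindent{\bf ii) The poles cancel.}
Let $D'$ and $R'$ be the corresponding functions of $(x_2,\dots,x_n;\,y_2,\dots,y_N)$. Expansion along the first row shows that $(1-x_1/(qy_1))D\to D'$ as $x_1\to qy_1$.

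In the same limit, the factor $\vartheta$ of $R$ tends to that of $R'$. The remaining factors of $R$ are those of $R'$ multiplied by
\[
\frac{(q^2)_\infty^2}{\theta(qy_1/x_1)}\cdot q^Ny_1\prod_{i\ge2}\frac{\theta(x_i/x_1)}{x_i\,\theta(qy_1/x_i)}\ \prod_{j\ge2}\frac{y_j\,\theta(y_1/y_j)}{\theta(qy_j/x_1)} .
\]
The first fraction, multiplied by $1-x_1/(qy_1)$, tends to $-1$. The rest tends to
\[
q^Ny_1\,(-qy_1)^{-N}(-y_1)^{N-1}=-1 .
\]
Thus $(1-x_1/(qy_1))R\to R'$. By induction $D'=R'$, so $D-R$ has no pole at $qy_1$. By antisymmetry in $y$ and by (\ref{fe}), it is holomorphic on $\mathbb C\setminus\{0\}$.

\medskip\noindent{\bf iii) The difference vanishes.}
The Laurent coefficients of a holomorphic solution of (\ref{fe}) satisfy $c_{l+1}=q^{2l+1}c_l$. So $D-R$ is a constant multiple of $\vartheta(x_1)$. It vanishes at $x_1=x_2$ by antisymmetry. On the other hand, the triple product
\[
\vartheta(x)=(q^2)_\infty(-qx)_\infty(-q/x)_\infty
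\]
shows that $\vartheta(x_2)\neq0$. Hence $D=R$. The case of coinciding $y_j$ follows by continuity. \qed

\section{The transformation formulas (\ref{jacobi})}\label{AppB}

Let $0<s<1$, $z=e^{2\pi is}$ and $\rho:=\prod_{\nu\ge1}(1-r^\nu)$. Consider
\[
\Theta_\pm:=\sum_{\nu\in\ZZ}(\pm1)^\nu\,r^{(\nu+s-1/2)^2/2}.
\]
Jacobi's triple product in base $r$ gives
\[
\Theta_+=\rho\,r^{1/8-\beta(s)/2}\phi_+(s),\qquad\Theta_-=2\sin(\pi s)\,\rho\,r^{1/8-\beta(s)/2}\phi_-(s).
\]
Poisson summation, followed by the triple product in base $q^2$, gives
\begin{align*}
\Theta_+&=\sqrt{t/\pi}\;(q^2)_\infty(qz)_\infty(q/z)_\infty,\\
\Theta_-&=2\sin(\pi s)\sqrt{t/\pi}\;q^{1/4}(q^2)_\infty(q^2z)_\infty(q^2/z)_\infty .
\end{align*}
The transformation law of Dedekind's eta function is $\sqrt{t/\pi}\,(q^2)_\infty=q^{-1/12}r^{1/24}\rho$. Dividing by it gives (\ref{jacobi}), which extends to $s=0,1$ by continuity.

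\end{document}
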